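# Combinatorial Pure Exploration with Bottleneck Rewards and Full-Bandit Feedback: The Price of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Kuroki and Chen showed how to identify a super arm with the largest bottleneck value, such as a widest path, by sampling individual base arms. We ask what happens when the learner can only play whole super arms and observe their noisy bottleneck values. The answer is governed by ties.

Suppose that distinct means differ by at least $\Delta$ and that at most $k\le n/4$ of the $n$ base arms share a mean. For unit noise and small $\delta$, the minimax sample complexity over all decision classes is $\Theta\big(\binom nk\Delta^{-2}\ln\delta^{-1}\big)$. For $k\ge2$, this rate holds for every $\delta<0.1$ up to logarithmic factors.

Without ties, we give polynomial-time algorithms for paths, matroids and matchings. Those for paths and matroids probe only near-linearly many super arms. For arbitrary tie-free classes, we place the number of noise-free probes between $\Omega(n\ln n)$ and $O(n^{3/2}\ln n)$, and this gap remains open.

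## 1 Introduction

Pure exploration in multi-armed bandits [10, 14] asks a learner to find the best option from few noisy samples. In Combinatorial Pure Exploration (CPE) [5, 4], the options are feasible sets of base arms, called super arms. Du, Kuroki and Chen [8] introduced its bottleneck version, CPE-B, in which a super arm is worth the smallest mean among its base arms. Their leading application is the search for the fastest route in a communication network.

Their learner may sample any single link. A user of a network often cannot do so. The user sends traffic along a route and measures the throughput, without learning which link limited it.

In this paper, we study CPE-B under this full-bandit feedback (CPE-BF). We ask: *when do polynomially many end-to-end measurements suffice to find an optimal super arm, and how many are needed?*

**Challenges of CPE-BF.** There are two obstacles.

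(i) *A bottleneck hides all better arms.* Consider a chain of $L$ pairs of parallel edges, with one good and one bad edge in each pair. If all bad edges have the same mean, then $2^L-1$ paths look identical. If their means are distinct, they can be found one at a time.

(ii) *Only feasible sets can be played.* The decision class may not permit a binary search. There are about $\binom nk$ candidates for the set of arms behind an observed value, and each probe may exclude only one of them. With up to $n$ values to explain, plain elimination guarantees only about $n\binom nk$ probes. We must show that expensive values are rare in every decision class.

**Contributions.**

1. We give an algorithm for arbitrary decision classes. For $k\ge2$, it replaces the extra factor $n$ above by $\ln^2n$ (Theorem 1).
2. Without ties, we give polynomial-time versions for paths, matroids, and all classes with the existence oracle of [8] (Theorem 2). The maximization oracle of [8] alone does not suffice unless NP = RP (Theorem 6).
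3. We show that every run contains a short certificate, which yields the optimal coefficient of $\ln\delta^{-1}$ up to a universal constant (Theorems 3 and 4).
4. We show that a logarithmic overhead is necessary even without ties or noise (Theorem 5). We also treat means that are close without being equal (Theorem 7).

All proofs are in the Appendix.

### 1.1 Related Work

The algorithms of [5, 4, 8] sample base arms. The full-bandit and partial-feedback algorithms of [15, 9] require observations that are linear in the means, even when the reward is not. General asymptotically optimal methods [7] would treat each super arm as a separate arm. They express the complexity as an optimization problem and do not bound it in terms of $n$.

In best-of-$K$ and $k$-max bandits [16, 17], the reward is the extreme of random outcomes, whereas ours is the extreme of the means plus noise. Simchowitz et al. [16] also obtain binomial lower bounds, caused there by correlations. Bandwidth tomography [2] infers link capacities from path measurements. Ashvinkumar et al. [3] study probes that also reveal which edge is the bottleneck.

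The closest earlier result is by Afshani et al. [1]. Their hidden-permutation game is our noise-free problem on the chain above with distinct means. They show that it takes $\Theta(L\ln L)$ deterministic and $\Theta(L\ln\ln L)$ randomized queries. Our candidate sets follow theirs, and Theorem 2 extends their deterministic bound from this chain to all undirected or acyclic graphs. We know of no earlier polynomial guarantee for general graphs or general decision classes.

We also borrow the combination of splitting and teaching queries from exact learning [12], a counting argument of Corrádi [6], and the explore-then-verify scheme of [13, 4, 8].

## 2 Problem Formulation

There are $n\ge2$ base arms with unknown means $w(1),\dots,w(n)$. The learner knows a nonempty decision class $\mathcal M$ of nonempty subsets of $[n]$, each of size at most $r$. The *value* of $M\in\mathcal M$ is
$$f(M)=\mathtt{MinW}(M,\boldsymbol w)=\min_{e\in M}w(e).$$
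A play of $M$ returns $f(M)$ plus independent, centered, $R$-sub-Gaussian noise. The learner must output a maximizer of $f$, which need not be unique.

**Definition 1 (Separation).** The vector $\boldsymbol w$ is *$(k,\Delta)$-separated* if any two means are equal or differ by at least $\Delta$, and no mean is shared by more than $k$ base arms.

Quantized link rates are one example. For another, independent means with densities bounded by one are $(1,\eta/n^2)$-separated with probability at least $1-\eta$, by a union bound over pairs.

The learner knows $k$, $\Delta$ and $R$, and we assume $\Delta\le R$ and $\delta\in(0,0.1)$. An algorithm is *$\delta$-correct* if it outputs an optimal super arm with probability at least $1-\delta$ on every $(k,\Delta)$-separated instance. Its *sample complexity* is its expected number of plays.

A *block* is a nonempty set of at most $k$ base arms. A block *meets* $M$ if it intersects $M$, and *misses* $M$ otherwise. We write
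$$U=\sum_{j=1}^k\binom nj,\qquad m=\big|\{f(M):M\in\mathcal M\}\big|\le n.$$
Thus $U$ is the number of blocks, and $U=\Theta\big(\binom nk\big)$ for $k\le n/4$. Also $m\le|N|+1$, where $N$ is the set of base arms with mean below the optimal value, called necessary in [8].

Each value $v$ has a block $B_v=\{e:w(e)=v\}$. We use the following fact throughout:
$$f(M)=v\ \Rightarrow\ B_v\text{ meets }M,\qquad\quad B_v\text{ meets }M\ \Rightarrow\ f(M)\le v.\tag{1}$$

## 3 Algorithms for the Fixed-Confidence Setting

Sections 3.1 and 3.2 use noise-free *probes*, which return $f(M)$. Section 3.3 handles noise.

### 3.1 Algorithm BPeel for General Decision Classes

BPeel maintains a class $\mathcal F$ of *live* super arms. Two blocks are *equivalent* if they meet the same live super arms. A super arm *splits* a set of blocks if it meets some of them and misses others.

**Algorithm 1: BPeel**

1. Set $\mathcal F\leftarrow\mathcal M$.
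2. While $\mathcal F\ne\varnothing$, probe some $A\in\mathcal F$ and call Resolve($A$).
3. Among all arguments passed to Resolve, return one with the largest value.

**Resolve($A$)**, where the probe of $A$ returned $v$:

1. Let $C$ be the set of blocks that meet $A$.
2. While $C$ contains inequivalent blocks, probe a live $M$ that splits $C$, chosen by a deterministic *test rule*.
   - If the answer is below $v$, call Resolve($M$).
   - If it equals $v$, keep in $C$ only the blocks that meet $M$.
   - If it is above $v$, keep in $C$ only the blocks that miss $M$.
3. Delete from $\mathcal F$ the super arms that meet the blocks of $C$.

We call one execution of Resolve a *stage*, and $A$ its *anchor*. A probe that does not start a stage is a *test*. Lemma 1 in the Appendix shows that BPeel is correct under any test rule and has at most $m$ stages.

**The test rule CoreSplit.** Fix a scale $T$ and a nonempty set $D$ of blocks.

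- A super arm is *light* on $D$ if it meets fewer than $|D|/T$ of its blocks.
- A super arm is *heavy* on $D$ if it misses fewer than $|D|/T$ of its blocks.
- The set $D$ is *rigid* if every live super arm is light or heavy on it.

A rigid set stays rigid as $\mathcal F$ shrinks. If a rigid set has at most $T$ blocks, they are all equivalent.

The scales are $U$ and those of $U/2,U/4,\dots$ that are at least $2\sqrt U$. Each scale has a list $\mathcal L_T$ of *cores*, initially empty and shared by all stages. A stage makes one pass per scale, in increasing order of scale, and stops as soon as all blocks of $C$ are equivalent. The sets $Z,D,D'$ below are recomputed after each probe and any recursive call it causes.

**Algorithm 2: one pass of CoreSplit at scale $T$, with anchor $A$**

1. Let $Z$ be the union of the cores in $\mathcal L_T$ on which $A$ is heavy, and let $D=C\setminus Z$. While $D$ is nonempty and not rigid, probe a live super arm that is neither light nor heavy on $D$.
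2. If $D=\varnothing$, quit the pass. If $|D|>T$, append $D$ to $\mathcal L_T$ and quit. Otherwise fix a guess $g\in D$.
3. Let $D'$ be the set of blocks in $C$ that are not equivalent to $g$. Say that $M$ *separates* two blocks if it meets exactly one of them. While $g\in C$ and some live $M$ separates $g$ from at least $|D'|/T$ blocks of $D'$, probe such an $M$. Then quit.

**Theorem 1 (Probe Upper Bound).** For every decision class, BPeel with CoreSplit returns an optimal super arm after
$$O\big(U\ln^2(2m)+m\sqrt U\ln U\big)$$
probes. This is $O(U\ln^2n)$ for $k\ge2$, and $O(n^{3/2}\ln n)$ for $k=1$.

**Why expensive stages are rare.** Only large rigid sets obstruct fast splitting. A later anchor that is light on such a set hardly reuses its blocks. A later anchor that is heavy on it must miss every true block already found there, so there are few of these. We turn the two observations into a bound of $8U/T$ on the number of stages that go beyond scale $T$.

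### 3.2 Polynomial-time Test Rules without Ties

When $k=1$, blocks are base arms, and the live super arms are those avoiding a set of removed base arms. The ExistOracle of [8] finds a super arm that contains a given base arm and avoids a given set, or reports that none exists. It runs in polynomial time for maximum cardinality matchings, among other classes.

**Theorem 2 (Efficient Test Rules).** Let $k=1$. BPeel can be implemented in polynomial time with the following numbers of probes.

| Decision class | Probes |
|---|---|
| (a) any class with a polynomial-time ExistOracle | at most $mr$ |
| (b) simple $s$-$t$ paths in an undirected graph or a DAG | $O(m\ln(2r))$ |
| (c) bases of a matroid, such as spanning trees | $O(n\ln^2n)$ |

In (b), edges above the optimal value enter only through a logarithm. By [1], this bound is optimal among deterministic algorithms when $m$ and $r$ are of order $n$.

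### 3.3 Obtain the Optimal Leading Term under Small $\delta$

Let $s(\eta)=\lceil32R^2\Delta^{-2}\ln(2/\eta)\rceil$ and $\bar Q=nU+1$. To *label* a probe, we average several plays of it. If an earlier label is at distance less than $\Delta/2$ from the average, the probe receives that label. Otherwise the average becomes a new label.

**Algorithm 3: BPeel-Verify.** For attempts $i=1,2,\dots$:

1. **Explore.** Run BPeel with labels in place of values, using $s(1/(4\bar Q^2))$ plays per probe. Abandon the attempt if stage $n+1$ would start, or if an anchor is deleted before its own stage ends.
2. **Select.** For a block $B$ that meets some probe, let $\ell(B)$ be the largest label of such a probe. Form a set $\mathcal V$ of probes containing:
   - all anchors;
   - for each base arm that occurs in a probe, a probe of largest label containing it;
   - for each block $B$, a probe with label $\ell(B)$ that misses $B$, if there is one.
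3. **Verify.** Label $\mathcal V$ from scratch, using $s(\delta/(2^i\bar Q))$ new plays per probe. If the old and new labels order $\mathcal V$ identically, ties included, return the output of BPeel.

**Theorem 3 (Fixed-confidence Upper Bound).** Use any of the above test rules, and let $Q$ be the number of probes of the noise-free run. BPeel-Verify is $\delta$-correct and has sample complexity
$$O\left(\frac{R^2}{\Delta^2}\Big(\min\{Q,U\}\ln\frac1\delta+Q\ln U\Big)\right).$$

**Consequences.** With CoreSplit and $k\ge2$, the sample complexity on every decision class is
$$O\left(\frac{R^2U}{\Delta^2}\Big(\ln\frac1\delta+\ln^2n\,\ln U\Big)\right).$$
For $k=1$, the leading term is $O(nR^2\Delta^{-2}\ln\delta^{-1})$ on every class. For paths with $k=1$, the whole bound is $O\big(R^2\Delta^{-2}m\ln(2r)\ln(n/\delta)\big)$.

**Time complexity.** With the rules of Theorem 2, each attempt takes time polynomial in $n$ and its number of plays. We make no running-time claim for CoreSplit.

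## 4 Lower Bounds for the Fixed-Confidence Setting

**Theorem 4 (Fixed-confidence Lower Bound).** For $1\le k\le n-2$, there is an instance with Gaussian noise on which every $\delta$-correct algorithm has sample complexity at least
$$\binom{n-2}{k}\frac{R^2}{2\Delta^2}\ln\frac1{2.4\delta}.$$

For $k\le n/4$ we have $\binom{n-2}k=\Theta(U)$. Theorem 3 is therefore minimax optimal up to a universal constant for small $\delta$. When $k\ge2$, it is optimal up to logarithmic factors for all $\delta<0.1$.

The hard instance itself has no ties. So the bound $k$ must be known in advance: a learner that has to allow for $n/4$ tied arms needs exponentially many plays even when none are tied.

The next result shows that the $\delta$-free term cannot be $O(U)$. With linear rewards, by contrast, $n$ noise-free probes determine all values.

**Theorem 5 (Noise-free Lower Bound).** Let $k=1$, and let $\mathcal M$ consist of all sets of size $\lceil n/2\rceil$. Every $\delta$-correct algorithm has sample complexity $\Omega(n\ln n)$ on some noise-free instance.

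Finally, BLUCB [8] needs only MaxOracle, which maximizes the bottleneck value for given weights. That oracle is too weak for CPE-BF.

**Theorem 6 (Computational Lower Bound).** There is a family of succinctly described decision classes with a polynomial-time MaxOracle and the following property. Unless NP = RP, no $\delta$-correct algorithm for it runs in expected polynomial time, even for $k=\Delta=R=1$.

## 5 Conclusion and Future Work

Under end-to-end feedback, the cost of bottleneck identification is set by the number of base arms that may share a mean. We determined the minimax sample complexity at high confidence for all $k\le n/4$. For $k\ge2$, we also determined it at moderate confidence, up to logarithmic factors.

For $k=1$, we do not know whether near-linearly many probes suffice for every decision class. Polynomial-time algorithms for paths in directed graphs with cycles, and the fixed-budget setting, are also open.

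# Appendix

## A CPE-BF in the Fixed-Confidence Setting

### A.1 Proof for Algorithm BPeel

**Lemma 1 (Correctness).** In a noise-free run with any test rule:

1. A stage of value $v$ always has $B_v\in C$, and it deletes exactly the live super arms that meet $B_v$.
2. An anchor is live until its own stage ends. Hence it misses $B_u$ whenever the stage of value $u$ ends earlier.
3. There are at most $m$ stages, and the output is optimal.

*Proof.* By (1), $B_v$ meets the anchor and survives every test. At the end of the stage, all blocks of $C$ are equivalent to $B_v$. This proves part 1.

Stages nested inside the stage of value $v$ have values $u<v$. By part 1 and (1), they delete only super arms of value at most $u$. This proves part 2.

After the stage of value $v$ ends, no live super arm has value $v$. So each value has at most one stage. Every test shrinks $C$, so the run terminates. Every super arm is eventually deleted by a stage whose anchor is at least as good, which proves part 3. ∎

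A pass *fails* if it is quit while $C$ still contains inequivalent blocks.

**Lemma 2 (Few Failures).** No pass fails at scale $U$, and at most $8U/T$ passes fail at any other scale $T$.

*Proof.* Consider a failed pass in the stage of value $v$. It has one of three types.

- (a) It appends a core.
- (b) It appends no core, and $B_v\in Z$ at the end of Line 1.
- (c) Neither of the above holds.

In type (c), $B_v\in D$ at the end of Line 1, and $D$ is rigid with $|D|\le T$. So $B_v$ is equivalent to $g$, and $g$ stays in $C$. When the pass is quit, therefore, every live super arm separates $g$ from fewer than $|D'|/T$ blocks of $D'$. The set $D'$ is nonempty, and each of its blocks is separated from $g$ by some live super arm. Hence $|D'|>T$.

At scale $U$, types (a) and (c) would need more than $U$ blocks. So no core exists at this scale, and type (b) is impossible too. From now on let $T\ge2\sqrt U$.

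*Type (a).* Let $D_1,D_2,\dots$ be the cores in the order they are appended. Fix $i<j$, and let $A$ be the anchor of the stage that appends $D_j$. Since $A$ is live at that time, it is heavy or light on $D_i$.

If $A$ is heavy, then $D_i\subseteq Z$, and so $D_i\cap D_j=\varnothing$. If $A$ is light, then $|D_i\cap D_j|<|D_i|/T$, because every block of $D_j$ meets $A$. Lemma 6 gives $\sum_j|D_j|\le2U$. Each core has more than $T$ blocks, so there are at most $2U/T$ failures of this type.

*Type (b).* For a core $D_j$, let $J_j$ be the set of stages whose block $B_v$ lies in $D_j$ and whose anchor is heavy on $D_j$. Every failure of type (b) occurs in a stage belonging to some $J_j$.

Consider the stage of a nonempty $J_j$ that ends last. By Lemma 1, its anchor misses the blocks of all other stages in $J_j$, and these blocks are distinct. Since the anchor is heavy, $|J_j|-1<|D_j|/T$, and so $|J_j|<2|D_j|/T$. Summing over the cores gives at most $4U/T$ failures.

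*Type (c).* Order these failures by the times at which their stages end, and let $D'_1,D'_2,\dots$ be their final sets $D'$. Fix $i<j$. The anchor of the $j$-th stage survives the $i$-th stage, so it misses the true block of that stage and hence its guess $g$. It therefore meets fewer than $|D'_i|/T$ blocks of $D'_i$.

This anchor meets every block of $D'_j$, so $|D'_i\cap D'_j|<|D'_i|/T$. By Lemma 6, there are at most $2U/T$ failures of this type. ∎

*Proof of Theorem 1.* Correctness follows from Lemma 1.

Within a pass, neither $D$ nor $D'$ grows. A test in Line 1 removes at least $\max\{1,|D|/T\}$ blocks from $D$. A test in Line 3 either removes $g$, which ends the pass, or removes at least $\max\{1,|D'|/T\}$ blocks from $D'$. So a pass makes $O\big(T(1+\ln(U/T))\big)$ tests.

The smallest scale is at most $4\sqrt U$. Its at most $m$ passes make $O(m\sqrt U\ln U)$ tests.

A pass at any other scale $T=U/2^i$ follows a failure at scale $T/2$. By Lemma 2, there are at most $\min\{m,16\cdot2^i\}$ such passes. Over all these scales, the number of tests is
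$$O\Big(\sum_{i\ge0}\min\{m,2^i\}\,\frac U{2^i}\,(1+i)\Big)=O\big(U\ln^2(2m)\big).$$
At most $m$ further probes start stages. This proves the main bound.

For $k=1$, substitute $m\le U=n$. For $k\ge2$, write $U=xn^2$ with $x\ge1/2$. Then $m\sqrt U\ln U\le U(2\ln n+\ln x)/\sqrt x=O(U\ln n)$. ∎

### A.2 Proofs for the Efficient Test Rules

In each case, Line 3 of Resolve removes one base arm of $C$ from the ground set.

*Proof of Theorem 2(a).* For each ordered pair of distinct $e,e'\in C$, ask ExistOracle for a live super arm that contains $e$ and avoids $e'$. This finds a super arm splitting $C$ whenever one exists. The oracle also decides whether $\mathcal F$ is empty. Since initially $|C|\le r$, a stage makes at most $r-1$ tests. ∎

For paths, let the anchor $A$ have vertices $s=p_0,\dots,p_L=t$. A *detour* is a path in the current graph from some $p_i$ to some $p_j$ with $i<j$, having no edge and no inner vertex on $A$. It *skips* the edges of $A$ between $p_i$ and $p_j$. Rerouting $A$ along a detour gives a live path, and the edges of $A$ that this path avoids are exactly the skipped ones.

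**Lemma 3.** Two edges of $A$ are equivalent if and only if the same detours skip them.

*Proof.* If a detour skips exactly one of the edges, the rerouted path separates them.

Conversely, suppose the same detours skip $p_{a-1}p_a$ and $p_{b-1}p_b$, where $a<b$. Then no detour has exactly one end in $X=\{p_a,\dots,p_{b-1}\}$. Cut a live path at its vertices on $A$. Each piece is an edge of $A$ or a detour, possibly reversed.

The path starts and ends outside $X$, so an even number of pieces have exactly one end in $X$. Only the two given edges can be such pieces, and a simple path uses each at most once. So it uses both or neither. ∎

**Lemma 4.** Suppose $C$ has $q\ge2$ equivalence classes. In polynomial time, one can find a live path that contains at least $q/12$ of the classes and avoids at least $q/12$ of them.

*Proof.* Compute the classes by Lemma 3 and graph search. Take representatives $c_1,\dots,c_q$ in their order along $A$. Put $h=\lfloor q/2\rfloor\ge q/3$ and $c=c_{h+1}$. Let $S_1$ consist of those $c_i$ with $i\le h$ that some detour skips without skipping $c$. Let $S_2=\{c_1,\dots,c_h\}\setminus S_1$.

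*Case (i): $|S_1|\ge h/2$.* Let $x$ be the first vertex of $c$, and let $H$ be the current graph without the vertices of $A$ after $x$. Give capacity 2 to the edges that lie on all $s$-$x$ paths of $H$, and capacity 1 to the others. Every edge of $S_1$ has capacity 1.

Every $s$-$x$ cut has capacity at least 2. An integral flow thus gives two $s$-$x$ paths that share no edge of $S_1$. One of them avoids at least $h/4$ edges of $S_1$. Continuing it along $A$ from $x$ gives a live path that also contains $c_{h+1},\dots,c_q$.

*Case (ii): $|S_2|>h/2$.* List $S_2\cup\{c\}$ in order as $d_1,\dots,d_u$, and let $j=\lfloor u/2\rfloor\ge h/4$. By the definition of $S_2$, a detour that skips $d_i$ also skips $c$, and hence all of $d_i,\dots,d_u$.

By Lemma 3, some detour skips exactly one of $d_j$ and $d_{j+1}$. It must skip all of $d_{j+1},\dots,d_u$ and none of $d_1,\dots,d_j$. Take the path rerouted along this detour. ∎

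*Proof of Theorem 2(b).* Use Lemma 4 as the test rule. The number of classes in $C$ starts at no more than $r$ and never increases. Each test multiplies it by at most $11/12$. So a stage makes $O(\ln(2r))$ tests. ∎

*Proof of Theorem 2(c).* Let $E$ be the current ground set. The complements in $E$ of the live bases are the bases of a matroid $\mathcal K$, with rank function $\mathrm{rk}$. Removing a non-loop of $\mathcal K$ from the ground set contracts it in $\mathcal K$. Removing a loop empties $\mathcal F$.

*The rule.* If $|C|=1$ or $\mathrm{rk}(C)=0$, all base arms of $C$ are equivalent. Otherwise choose an independent set $I\subseteq C$ of size $\min\{\mathrm{rk}(C),\lfloor|C|/2\rfloor\}$. Extend it to a base of $\mathcal K$ using elements of the base $E\setminus A$, and probe the complement. Within $C$, this super arm avoids exactly $I$.

The stage that empties $\mathcal F$ makes fewer than $n$ tests. Every other stage ends with $C=\{b\}$ and contracts its true base arm $b$.

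Call a test *slow* if $|I|<\lfloor|C|/2\rfloor$ and $b\notin I$. Any other test leaves at most $2|C|/3$ candidates, so a stage has $O(\ln n)$ of those. The slow tests of a stage use disjoint sets $I_1,\dots,I_\tau$. Each $I_i$ spans $b$ and all later sets, and contractions preserve this.

*A potential.* For $T\ge1$, define
$$\Phi_T=\min_{Y\subseteq E}\big(|E\setminus Y|+T\,\mathrm{rk}(Y)\big)\in[0,n].$$
Let $Y$ be a minimizer just before $b$ is contracted. It is a flat, since otherwise its closure would be better. Evaluating at $Y\setminus\{b\}$ shows that the contraction does not increase $\Phi_T$, and that it lowers $\Phi_T$ by at least $T$ if $b\in Y$.

Suppose that $b\notin Y$. Put $\rho_i=\mathrm{rk}(Y\cup I_i)-\mathrm{rk}(Y)\ge1$ and $\sigma_i=\sum_{l\ge i}\rho_l$. Adding $I_i\cup\dots\cup I_\tau$ to $Y$ raises its rank by $\rho_i$ and its size by at least $\sigma_i$. Minimality gives $\sigma_i\le T\rho_i$, so $\sigma_{i+1}\le(1-1/T)\sigma_i$. As $\sigma_1\le n$ and $\sigma_\tau\ge1$, we get $\tau\le1+T\ln n$.

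Hence at most $n/T$ of these stages have more than $1+T\ln n$ slow tests. Taking $T=2n/j$ shows that the $j$-th largest count is at most $1+(2n/j)\ln n$. Summing over $j\le n$ gives $O(n\ln^2n)$. ∎

### A.3 Proof for Algorithm BPeel-Verify

**Lemma 5 (Certificate).** Suppose that BPeel terminates with arbitrary, possibly wrong, labels. If these labels order $\mathcal V$ as the true values do, ties included, then the output is optimal.

*Proof.* Take a stage whose anchor $A$ has label $\lambda$, and let $B=B_{f(A)}$. Since $B$ meets $A$, we have $\ell(B)\ge\lambda$.

The set $\mathcal V$ contains a probe with label $\ell(B)$ that meets $B$. By (1), its true value is at most $f(A)$. Therefore $\ell(B)=\lambda$, and $B$ misses every probe of the run with a label above $\lambda$.

If some probe with label $\lambda$ missed $B$, then $\mathcal V$ would contain one. Its true value would equal $f(A)$, contradicting (1). So $B$ meets every probe of the run with label $\lambda$.

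It follows that $B$ survives all tests of this stage. Every super arm deleted by the stage thus meets $B$ and has value at most $f(A)$. Every super arm is deleted by some stage. Since all anchors lie in $\mathcal V$, the output is a truly best anchor, and it is optimal. ∎

*Proof of Theorem 3.* An average of $s(\eta)$ plays errs by at least $\Delta/4$ with probability at most $2\exp(-s(\eta)\Delta^2/(32R^2))\le\eta$. Call a labelling *accurate* if all its errors are below $\Delta/4$.

In an accurate labelling, averages for equal values differ by less than $\Delta/2$. Averages for distinct values differ by more than $\Delta/2$ and are in the correct order. So accurate labels order the probes as the true values do.

*Correctness.* By Lemma 5, a wrong answer in attempt $i$ requires an inaccurate verification. An exploration always has at most $\bar Q$ probes, because it has at most $n$ stages and each makes fewer than $U$ tests. So verification $i$ is inaccurate with probability at most $\delta/2^i$. These probabilities sum to at most $\delta$.

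*Sample complexity.* An exploration is inaccurate with probability at most $1/(4\bar Q)$. BPeel uses values only through comparisons, so an accurate exploration follows the noise-free run. It then has $Q$ probes, and
$$|\mathcal V|\le\min\{Q,\ m+n+U\}\le\min\{Q,3U\}.$$
Given that attempt $i$ starts, its expected cost is therefore at most
$$(Q+1)\,s\Big(\frac1{4\bar Q^2}\Big)+\big(\min\{Q,3U\}+1\big)\,s\Big(\frac{\delta}{2^i\bar Q}\Big).$$

An attempt returns an answer whenever both labellings are accurate, which has probability at least $1/2$. So attempt $i$ starts with probability at most $2^{1-i}$. Sum over $i$ and use $\ln\bar Q=O(\ln U)$. ∎

### A.4 PAC Learning

For approximate optimality, separation can be replaced by a bound on how densely the means cluster.

**Theorem 7 (Upper Bound for PAC).** Suppose that, for every open interval of length $\varepsilon\le R$, at most $k$ base arms have their means in it. Put $W=\binom{r+k}k$. There is an algorithm that, with probability at least $1-\delta$, returns a super arm within $\varepsilon$ of optimal after $O\big(mWR^2\varepsilon^{-2}\ln(nW/\delta)\big)$ plays.

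We use the skew Bollobás inequality [11]. Let $M_1,\dots,M_q$ be sets of size at most $r$, and let $B_1,\dots,B_q$ be sets of size at most $k$. If $M_j\cap B_j=\varnothing$ for all $j$, and $M_i\cap B_j\ne\varnothing$ for all $i<j$, then $q\le\binom{r+k}k$.

*Proof.* Let $\eta=\varepsilon/3$. For each probe, average $\lceil2R^2\eta^{-2}\ln(6nW/\delta)\rceil$ plays. Place the probe in *cell* $c\in\mathbb Z$ if its average lies in $[c\eta,(c+1)\eta)$. A block is a *candidate* for a nonempty cell if it meets all probes in that cell.

The algorithm repeatedly probes a super arm that misses at least one candidate of every nonempty cell. When no such super arm exists, it returns the probe with the largest average. With probability at least $1-\delta$, the first $3nW$ averages all have error below $\eta$. Assume this event.

Let $M_1,\dots,M_q$ be the probes of one cell, in order. Take $B_1=\varnothing$. For $j\ge2$, let $B_j$ be a candidate of this cell that $M_j$ missed when it was chosen. The inequality above gives $q\le W$. Each true value can lead to at most three cells, so the algorithm stops within $3mW$ probes.

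At termination, an optimal super arm meets all candidates of some nonempty cell $c$. One candidate is the set of base arms with means in $((c-1)\eta,(c+2)\eta)$. So the optimal value is below $(c+2)\eta$, while the output has value above $(c-1)\eta$. ∎

## B Proofs of the Lower Bounds

*Proof of Theorem 4.* Split the base arms into $a$, $z$ and a set $E$ of size $n-2$. The decision class consists of $\{a\}$ and the sets $M_K=(E\setminus K)\cup\{z\}$, for $K\subseteq E$ with $|K|=k$. The noise is $\mathcal N(0,R^2)$.

Under $\boldsymbol w$, let $w(z)=0$ and $w(a)=\Delta$, and give $E$ the means $3\Delta,4\Delta,\dots$. Every $M_K$ has value 0, so $\{a\}$ is the unique optimum.

Obtain $\boldsymbol w_K$ by raising $z$ to $2\Delta$ and lowering all of $K$ to 0. This vector is $(k,\Delta)$-separated. Now $M_K$ has value $2\Delta$ and is the unique optimum. Every other super arm keeps its value, because $M_{K'}$ meets $K$ for $K'\ne K$.

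Regard the super arms as the arms of an ordinary bandit, and let $T_M$ count the plays of $M$. Lemma 1 of [14] states that $\sum_M\mathbb E_{\boldsymbol w}[T_M]\,\mathrm{KL}_M$ is at least the binary relative entropy between the probabilities of any output event under the two instances. Here $\mathrm{KL}_M$ is the divergence between the two reward distributions of $M$.

Apply it to the event that the output is $\{a\}$. Only $M_K$ contributes, so
$$\mathbb E_{\boldsymbol w}[T_{M_K}]\,\frac{2\Delta^2}{R^2}\ \ge\ (1-2\delta)\ln\frac{1-\delta}\delta\ \ge\ \ln\frac1{2.4\delta}.$$
Summing over $K$ proves the theorem. ∎

*Proof of Theorem 5.* By scaling, take $\Delta=1$. Let $t=\lfloor n/2\rfloor$, and draw distinct base arms $b_1,\dots,b_t$ uniformly at random. Give $b_j$ mean $j$, and give any other base arm $e$ mean $t+e$.

A probe omits $t$ base arms. Unless it is the unique optimum, its value is the least $j$ for which $b_j$ is not omitted. After the algorithm stops, let it probe its output and then all super arms.

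Let $\tau_j$ be the first time that a probe omits all of $b_1,\dots,b_j$, with $\tau_0=1$. Put $X_j=\tau_j-\tau_{j-1}+1$. Condition on $b_1,\dots,b_{j-1}$ and on the algorithm's randomness.

Until time $\tau_j$, the probes follow a fixed sequence, because the earlier answers depend only on $b_1,\dots,b_{j-1}$. A probe omitting these base arms omits only $t-j+1$ others, and $b_j$ is uniform on at least $n/2$ base arms. Hence
$$\Pr[X_j>a_j]\ge\frac12,\qquad\text{where }a_j=\frac n{4(t-j+1)}.$$

Let $S=\sum_ja_j=\Omega(n\ln n)$ and $Y=\sum_ja_j\mathbf 1\{X_j>a_j\}$. Since $Y\le S$ and $\mathbb EY\ge S/2$, we have $\Pr[Y\ge S/4]\ge1/3$. Also $\tau_t\ge Y-t$, and a correct run makes at least $\tau_t-1$ plays.

So with probability at least $1/3-\delta>1/5$, the algorithm makes at least $S/4-t-1=\Omega(n\ln n)$ plays. Averaging over the random instance proves the claim. ∎

*Proof of Theorem 6.* Given a CNF formula on $L$ variables, take base arms $e_{i,0}$ and $e_{i,1}$ for $i\in[L]$. The super arms are the pairs $\{e_{i,0},e_{i,1}\}$ and the sets $M_y=\{e_{i,y_i}:i\in[L]\}$ for satisfying assignments $y$.

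For given weights, $M_y$ can beat every pair only if it takes the strictly larger base arm from each pair. So MaxOracle needs to check the $L$ pairs and at most one assignment.

Simulate the learner, answering $i$ whenever it plays pair $i$. Accept as soon as it plays or outputs $M_y$ for a satisfying $y$. An unsatisfiable formula is never accepted.

If $y$ satisfies the formula, the answers agree with the noise-free instance $w(e_{i,1-y_i})=i$ and $w(e_{i,y_i})=L+i$. This instance is $(1,1)$-separated, and its unique optimum is $M_y$. So the simulation accepts with probability at least $0.9$.

Stop the simulation at ten times the polynomial bound on the expected running time. By Markov's inequality, it still accepts with probability at least $0.8$. Thus SAT is in RP. ∎

## C Technical Tool

The following lemma is a weighted form of Corrádi's argument [6].

**Lemma 6.** Let $T\ge2\sqrt U$, and let $D_1,\dots,D_q$ be subsets of a set of size $U$. Suppose that $|D_i|>T$ for all $i$, and $|D_i\cap D_j|\le|D_i|/T$ for all $i<j$. Then $\sum_i|D_i|\le2U$.

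*Proof.* Let $S=\sum_i|D_i|$, so that $q\le S/T$. Let $d(x)$ be the number of the sets that contain $x$. By the Cauchy–Schwarz inequality,
$$\frac{S^2}U\le\sum_xd(x)^2=S+2\sum_{i<j}|D_i\cap D_j|\le S+\frac{2qS}T\le S+\frac{2S^2}{T^2}\le S+\frac{S^2}{2U}.$$
Hence $S\le2U$. ∎
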